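# Ledger Voting: Certified Defense against Unlimited Query-based Attacks at Constant Inference Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomized defense that rarely errs on any single query still loses to an attacker who keeps asking. Voting over fresh forward passes withstands $Q$ queries, but costs order $\log Q$ passes per query. We show that a server with memory can remove the dependence on $Q$. Suppose a randomized purification pipeline is correct with probability $1-p>1/2$ at each point of a ball. Our wrapper, *ledger voting*, ensures with probability $1-\delta$ that **no query in the concentric ball of one third the radius is ever misclassified**, under unlimited adaptive queries. Its amortized cost asymptotically equals that of answering a single query with error $\delta$. With exactly one pass per query in dimension $d$, we lose a factor $O(\log^* d)$ in radius instead. Among wrappers that run the pipeline on the submitted inputs, both the factor $3$ and the iterated logarithm are necessary in $\ell_\infty$. For Gaussian smoothing we retain the certified radius up to an arbitrarily small additive term, at an amortized cost independent of $Q$ and $d$.

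## 1 Introduction

Neural networks offered through Machine Learning as a Service (MLaaS) can be attacked using only their answers to queries. Random purification of the input is a popular response because it requires no retraining of the classifier.

Every extra forward pass is multiplied by the traffic of the service. For this reason, Guo et al. (2024) set aside certified defenses that vote over many passes. They designed PuriDefense, a randomized purifier with the cost of one model. Their analysis bounds the convergence of a particular gradient-estimation attack and the sign errors of random search. It leaves the motivating question open: *can a defense of constant inference cost be proved secure against every query-based attack?*

Randomness alone cannot achieve this. If a pipeline errs with probability $p$, resubmitting the same image about $1/p$ times defeats it (Lucas et al., 2023). Pooling the outputs of nearby queries stops this attack but invites another. The attacker can search near the target for an unlucky output and then steer the server into reusing it.

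We answer the question for every pipeline that is reliable on each individual query near the target. Our contributions are the following.

- We give a wrapper that is secure against unlimited adaptive queries in any metric space. Its amortized cost is asymptotically optimal, including the leading constant, and it loses a factor $3$ in radius (Theorem 1).
- We prove that a smaller factor forces cost $\Omega(\log Q)$, and that $S$ bits of memory force cost $\Omega(\log(Q/S))$ (Theorem 2).
- We show that under a hard limit on passes per query, the optimal radius loss in $\ell_\infty^d$ is $\Theta(\log^*\min\{Q,d\})$. One pass attains it (Theorem 3).
- For Gaussian smoothing, we estimate all smoothed scores accurately throughout a ball, forever, at constant amortized cost. We also give a nearly matching lower bound (Theorem 4).

## 2 Related Work

**Query-based Attacks.** Qin et al. (2021) and Guo et al. (2024) analyze how randomness disturbs specific attack algorithms. Lucas et al. (2023) identify the repetition attack, show that it degrades randomized smoothing, and recommend fixing the seed. A fixed seed stops exact repeats, but by itself gives no guarantee when the input varies. Stateful detectors flag similar queries (Chen et al., 2020), and adaptive attacks have evaded them (Feng et al., 2023).

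**Certified Purification.** Gaussian smoothing certifies an ideal classifier, which must then be evaluated by sampling (Cohen et al., 2019; Carlini et al., 2023). Sequential tests reduce the samples needed for one input (Voráček, 2024). Surrogate and proxy certificates reduce the cost further (Park et al., 2026; Zargarbashi et al., 2026). To our knowledge, none of these controls all errors of an unlimited adaptive interaction at bounded cost. Głuch and Urbanke (2020) obtain a fixed robust classifier from random partitions, under different hypotheses and with a radius loss of order $d$. Alfarra et al. (2022) use memory to keep input-dependent certificates consistent.

**Techniques.** The ledger combines the cancellation idea of Boyer and Moore (1991) with betting supermartingales (Ville, 1939). Earning back a testing budget is reminiscent of alpha-investing (Foster and Stine, 2008). Our Gaussian wrapper adds perceptron updates in the predict-and-check style of Hardt and Rothblum (2010).

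## 3 Preliminaries

### 3.1 Threat Model

Inputs lie in a metric space with closed balls $B(z,r)$. Labels lie in a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$. A *pipeline* is any randomized map from inputs to labels, such as a purifier followed by a classifier. A *call* runs it once with fresh randomness.

A *wrapper* receives queries $x_1,x_2,\dots$, makes calls, and answers each query before the next arrives. The attacker knows the pipeline and the wrapper, and may query anywhere. It sees the whole past, including the raw outputs of all calls. Only future randomness is hidden. The wrapper is not told which input is under attack.

A wrapper has *cost* $k$ if it always makes at most $kt$ calls during the first $t$ queries, for every $t$. It has *strict cost* $k$ if it makes at most $k$ calls on each query. It is *in-place* if it calls the pipeline only on the current query.

### 3.2 Adversarial Purification

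Throughout, $0<p<1/2$.

**Definition 1.** A point $z$ is *$(R,p)$-stable with label $y$* if, for every $x\in B(z,R)$, a call on $x$ returns $y$ with probability at least $1-p$.

**Definition 2.** A wrapper is *$(\varepsilon,R,p,\delta)$-secure for $Q\le\infty$ queries* if, for every pipeline, every such pair $(z,y)$ and every attacker,
$$\Pr[\text{one of the first } Q \text{ queries lies in } B(z,\varepsilon)\text{ and is not answered } y]\le\delta .$$

Smoothing certificates provide stability. Suppose a pipeline begins by adding $N(0,\sigma^2I)$ noise and returns $y$ at $z$ with probability at least $p_A$. Cohen et al. (2019) show that
$$\Pr[\text{a call on }x\text{ returns }y]\ \ge\ \Phi\big(\Phi^{-1}(p_A)-\|x-z\|_2/\sigma\big),\tag{1}$$
where $\Phi$ is the standard normal distribution function.

**Notations.** We write $I_p=\ln\frac1{4p(1-p)}$ and $D_p=(1-2p)\ln\frac{1-p}p$. The iterated logarithm $\log^*n$ is the number of applications of $\log_2$ needed to bring $n$ to at most $1$.

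## 4 Ledger Voting

### 4.1 Our Motivation

A union bound over $Q$ queries requires evidence of order $\log Q$ behind each answer. Most of this evidence can be inherited from earlier queries, provided fresh calls can overturn an inherited mistake. We therefore store evidence as *credit*. A correct label gains credit on average, while every contest between labels destroys credit in total. The first fact gives security and the second bounds the cost.

### 4.2 Voting with Credit

Fix a retention rate $q\in(0,1]$, by default $1$. Put
$$a=\ln\tfrac1{q\delta},\qquad \alpha=\ln\big(2(1-p)\big),\qquad \beta=\ln\tfrac1{2p}.$$
Each stored query $s$ holds a credit $w_{s,c}\ge0$ for each label $c$. On query $x_t$:

1. Store it with $w_{t,c}=a$ for all $c$. Let $\mathcal N$ be the stored queries within $2\varepsilon$ of $x_t$, and let $W_c=\sum_{s\in\mathcal N}w_{s,c}$.
2. While at least two labels have $W_c>0$, call the pipeline on $x_t$ to get a label $b$. For each $c$ with $W_c>0$, rescale the credits $(w_{s,c})_{s\in\mathcal N}$ by a common factor, so that $W_c$ becomes $W_c+\alpha$ if $c=b$ and $\max\{W_c-\beta,0\}$ otherwise.
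3. Answer the label with $W_c>0$, or any label if none remains. Delete record $t$ with probability $1-q$.

### 4.3 Theoretical Analysis for Amortized Cost

All proofs are in Appendix A.

**Theorem 1.** *In every metric space, ledger voting is $(\varepsilon,3\varepsilon,p,\delta)$-secure for unlimited queries. Its cost is at most*
$$1+\frac{2\ln\frac1{q\delta}+\ln2}{I_p},$$
*and it stores $qt$ of the first $t$ queries in expectation.*

The cost bound is deterministic. It holds even where the pipeline is unstable, so an attacker cannot inflate the average workload beyond it.

**Theorem 2.** *Consider an $(\varepsilon,R,p,\delta)$-secure wrapper for $Q$ queries, of cost $k$.*

*(a) Already for $Q=1$, we have $k\ge(2-o(1))\ln(1/\delta)/I_p$ as $\delta\to0$ with $p$ fixed.*

*(b) Suppose the wrapper is in-place, the space is $\ell_\infty^Q$, $R<3\varepsilon$ and $\delta\le1/8$. Then $k\ge\big(\frac12\ln\frac Q{8\delta}-1\big)/D_p$.*

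*(c) Suppose the wrapper is in-place, the space is unbounded and $\delta\le1/15$. Suppose it carries $S\ge1$ bits between queries, besides a clock and a read-only secret key. If $m=\lfloor Q/(200S)\rfloor\ge1$, then for every $R$,*
$$k\ge\frac{\ln(m/(4\delta))}{10\ln((1-p)/p)}.$$

Taking $q=S/Q$ in Theorem 1 gives cost $O_p(\log\frac Q{S\delta})$ with $S$ stored records in expectation. This matches (c), apart from the size of a record inside the logarithm.

> **Research implications.** With memory and a threefold margin in radius, being right forever costs asymptotically the same as being right once. An in-place wrapper needs both resources.

### 4.4 Theoretical Analysis for Strict Cost

Ledger voting occasionally spends many calls on one query. Forbidding this changes the optimal radius.

**Theorem 3.** *(a) Let $p\le1/32$. Define $n_0=1$ and $n_{\ell+1}=2^{n_\ell}+1$. In a $d$-dimensional normed space, let $L$ be the least index with $2^{n_L}\ge\min\{Q,5^d\}$. There is an in-place wrapper of strict cost $1$ that is $(\varepsilon,(6L+1)\varepsilon,p,4p)$-secure for $Q\le\infty$ queries. For finite $Q$, the same holds in every metric space with $d=\infty$.*

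*(b) Fix $p$ and $k$. Suppose an in-place wrapper of strict cost $k$ in $\ell_\infty^d$ is $(\varepsilon,R,p,\delta)$-secure for $Q$ queries, with $\delta<3/8$. Then*
$$R/\varepsilon\ \ge\ 2\log^*\min\{Q,d\}-O_{p,k}(1).$$

Since $L\le\log^*\min\{Q,d\}+O(1)$, the two parts match up to a constant factor. The wrapper in (a) makes only the call that the unwrapped service would make anyway.

### 4.5 Theoretical Analysis for Gaussian Smoothing

Gaussian noise lets us avoid the factor $3$. A *Gaussian pipeline* draws $U\sim N(x,\sigma^2I_d)$ and returns a probability vector $Y$ on $\mathcal Y$, computed from $U$ by an arbitrary randomized map. This covers hard labels, confidence scores and diffusion purification. Let $g(x)=\mathbb E\,Y$. Norms in this subsection are Euclidean.

**Theorem 4.** *Let $\rho>0$, $0<\gamma\le1/16$ and $0<\delta\le1/100$.*

*(a) There is an in-place wrapper of cost*
$$O\Big(\frac{\rho^2/\sigma^2+\ln\frac1{\gamma\delta}}{\gamma^2}\Big)$$
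*whose answers $\hat g_t$ satisfy, for every Gaussian pipeline, every $z$ and every attacker with unlimited queries,*
$$\Pr\big[\exists t:\ x_t\in B(z,\rho)\text{ and }\|\hat g_t-g(x_t)\|>\gamma\big]\le\delta.$$

*(b) Every wrapper with this guarantee, in-place or not, has cost $\Omega\big((\min\{d,\rho^2/\sigma^2\}+\ln\frac1\delta)/\gamma^2\big)$.*

The bounds agree when $d\ge\rho^2/\sigma^2$ and $\delta\le\gamma$.

**Certified Radius.** The standard certificate at $z$ has radius $\sigma\Phi^{-1}(p_A)$. Take $\rho=\sigma(\Phi^{-1}(p_A)-3\gamma)$. By (1), $g_y\ge\Phi(3\gamma)\ge\frac12+\gamma$ on $B(z,\rho)$, so an error of norm $\gamma$ leaves $y$ the top label. The deployed system therefore honors the certificate, less $3\gamma\sigma$, over its entire lifetime with probability $1-\delta$.

## 5 Evaluation

We report no experiments. The table evaluates Theorem 1 at $\delta=0.01$ and $q=1$. For comparison it lists the Chernoff sample size $\lceil2\ln(Q/\delta)/I_p\rceil$ of a fresh majority vote. All entries are upper bounds on calls per query. The fresh vote protects the full stable radius, whereas ledger voting protects a third of it.

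| $p$ | Fresh vote, $Q=2500$ | Fresh vote, $Q=10^9$ | Ledger voting, $Q=\infty$ |
|---|---|---|---|
| 0.1 | 25 | 50 | 10.7 |
| 0.01 | 8 | 16 | 4.1 |
| 0.001 | 5 | 10 | 2.8 |

## 6 Conclusion

Per-query reliability can be converted into security against unlimited adaptive queries at constant inference cost. The wrappers preserve stability but do not create it, and we do not claim that PuriDefense itself is stable. Our cost measure omits neighbor search and bookkeeping, and the constants in Theorem 4 are large. It remains open whether Theorem 3(b) persists in Euclidean space, when raw outputs are hidden, or for wrappers that are not in-place.

## References

- Alfarra, Bibi, Torr, Ghanem. Data dependent randomized smoothing. UAI, 2022.
- Boyer, Moore. MJRTY: a fast majority vote algorithm. In *Automated Reasoning*, 1991.
- Carlini et al. (Certified!!) Adversarial robustness for free! ICLR, 2023.
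- Chen, Carlini, Wagner. Stateful detection of black-box adversarial attacks. SPAI, 2020.
- Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Ann. Math. Statist.*, 1952.
- Cohen, Rosenfeld, Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.
- Feige, Raghavan, Peleg, Upfal. Computing with noisy information. *SIAM J. Comput.*, 1994.
- Feng et al. Stateful defenses for machine learning models are not yet secure against black-box attacks. CCS, 2023.
- Foster, Stine. α-investing: a procedure for sequential control of expected false discoveries. *JRSS B*, 2008.
- Głuch, Urbanke. Constructing a provably adversarially-robust classifier from a high accuracy one. AISTATS, 2020.
- Guo, Li, Yang, Lin, Zhao, Zhang. PuriDefense: Randomized local implicit adversarial purification for defending black-box query-based attacks. arXiv:2401.10586, 2024.
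- Hardt, Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.
- Lucas, Jagielski, Tramèr, Bauer, Carlini. Randomness in ML defenses helps persistent attackers and hinders evaluators. arXiv:2302.13464, 2023.
- Margulis. Explicit constructions of graphs without short cycles and low density codes. *Combinatorica*, 1982.
- Park, Chaudhari, Joe-Wong, Moura. RRISE: Robust radius inference via a surrogate estimator. arXiv:2606.02876, 2026.
- Qin, Fan, Zha, Wu. Random noise defense against query-based black-box attacks. NeurIPS, 2021.
- Ville. *Étude critique de la notion de collectif*. 1939.
- Voráček. Treatment of statistical estimation problems in randomized smoothing for adversarial robustness. NeurIPS, 2024.
- Zargarbashi, Akhondzadeh, Bojchevski. Should we pay this much for robustness? Efficient proxy certificates with marginal guarantees. arXiv:2611.08035, 2026.

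## A Supplementary Materials for Theoretical Analysis

### A.1 Important Lemmas

Ville's inequality states that a nonnegative supermartingale started at $u$ ever reaches $v$ with probability at most $u/v$. The next lemma is of a standard type in noisy computation (Feige et al., 1994).

**Lemma 1.** *Each of $N$ coins has heads probability $p$ or $1-p$. Suppose an adaptive algorithm with at most $T$ tosses identifies all of them with probability at least $1-\delta\ge3/4$ on every input. Then $T/N\ge\big(\frac12\ln\frac N{4\delta}-1\big)/D_p$.*

*Proof.* Give the coins independent uniform types $s_i=\pm1$. The final posterior is a product measure. Let $u_i$ be its log-odds for coin $i$. Each toss increases $\mathbb E\sum_is_iu_i$ by $D_p$. Given the transcript, $s_iu_i$ has mean $u_i\tanh(u_i/2)\ge|u_i|-1$. Hence $\mathbb E\sum_i|u_i|\le D_pT+N$.

With probability at least $1/2$, the average of the $|u_i|$ is therefore at most $h=2(D_pT/N+1)$. On that event, by Jensen's inequality, any guess is correct with probability at most
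$$\prod_i(1+e^{-|u_i|})^{-1}\le(1+Ne^{-h})^{-1}.$$
Thus $Ne^{-h}/(1+Ne^{-h})\le2\delta$. This gives $Ne^{-h}\le4\delta$, which is the claim. ∎

### A.2 Proof of Theorem 1

**Security.** Let $z$ be $(3\varepsilon,p)$-stable with label $y$. Let $V$ be the $y$-credit of the $j$-th query that falls in $B(z,\varepsilon)$. It starts at $a$, and we freeze it if the record is deleted. It changes only at calls within $2\varepsilon$ of that query, hence within $3\varepsilon$ of $z$.

Before such a call, with $V>0$, put $\phi=V/W_y\in(0,1]$. Output $y$ raises $V$ by $\phi\alpha$. Any other output lowers it by at most $\phi\beta$. So the new value $V'$ satisfies
$$\mathbb E[e^{-V'}\mid\text{past}]\le e^{-V}\big((1-p)e^{-\phi\alpha}+pe^{\phi\beta}\big)\le e^{-V}.$$
The last step holds because the bracket is convex in $\phi$ and equals $1$ at $\phi=0$ and $\phi=1$. By Ville's inequality, $V$ ever reaches $0$ with probability at most $e^{-a}$, conditionally on the history before that query.

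Consider the queries in $B(z,\varepsilon)$ up to and including the first retained one. The probability that any of them loses all its $y$-credit is at most
$$\sum_{j\ge1}(1-q)^{j-1}e^{-a}=\delta.$$
Otherwise, for every query in $B(z,\varepsilon)$, the set $\mathcal N$ contains one of these records. Then $W_y$ stays positive and the answer is $y$.

**Cost.** Note that $\beta-\alpha=I_p$. If two labels both survive a call, the sum of their totals $W_c$ drops by at least $I_p$. In particular, the loop terminates.

Suppose query $t$ uses $k_t\ge1$ calls. Let $C$ be the total credit in $\mathcal N$ before the new record is added, and $C'$ the total when the loop ends. Choose two labels that are positive just before the last call, including the final survivor if there is one.

Their combined credit starts at no more than $2a+C$. It drops by at least $I_p$ in each of the first $k_t-1$ calls, and is then at least $C'-\alpha$. Hence
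$$I_p(k_t-1)\le2a+\alpha+C-C'.$$
The total credit in the ledger starts at $0$, stays nonnegative, and increases by at most $C'-C$ during query $t$. Summing over queries gives $\sum_{s\le t}k_s\le t\,(1+(2a+\alpha)/I_p)$. Finally, $\alpha\le\ln2$. ∎

### A.3 Proof of Theorem 2

We use labels $0$ and $1$.

**(a)** Consider the two pipelines that ignore their input and output Bernoulli$(p)$ or Bernoulli$(1-p)$. The first answer must distinguish them using at most $k$ samples. The optimal error of such a test is $e^{-(1+o(1))kI_p/2}$ (Chernoff, 1952).

**(b)** Query $x_i=2\varepsilon e_i$ for $i=1,\dots,Q$. Let a call on $x_i$ return an unknown bit $s_i$ with probability $1-p$. For $c\in\{0,1\}$, let $z^c$ have $i$-th coordinate $\varepsilon$ if $s_i=c$ and $-\varepsilon$ otherwise. Then $\|x_i-z^c\|_\infty$ equals $\varepsilon$ if $s_i=c$ and $3\varepsilon$ otherwise.

If the pipeline outputs $c$ at all other inputs, $z^c$ is $(R,p)$-stable with label $c$. An in-place wrapper behaves identically under these two extensions. It therefore recovers all the $s_i$ with probability at least $1-2\delta$, and Lemma 1 applies.

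**(c)** Take $N=200S$ points $z_i$ at mutual distances above $2R$, and independent uniform bits $s_i$. On $B(z_i,R)$ the pipeline returns $s_i$ with probability $1-p$. Query $z_1,\dots,z_N$ in order, for $m$ rounds.

Let $\mu_{r,i}$ consist of the key and the memory just before query $i$ of round $r$. It is a randomized function of $(\mu_{r,1},s_{<i})$. The chain rule for mutual information gives
$$\sum_iI(s_i;\mu_{r,i})\le\sum_iI(s_i;\mu_{r,1}\mid s_{<i})\le S\ln2.$$
Choose $(r,i)$ uniformly. By Pinsker's and Jensen's inequalities, the laws of $(r,i,\mu_{r,i},s_i)$ and $(r,i,\mu_{r,i},1-s_i)$ are within total variation distance $\sqrt{2S\ln2/N}<0.1$.

Call $(r,i,\mu,c)$ *good* if the wrapper, started from $\mu$ with $s_i=c$, answers $c$ within $10k$ calls with probability at least $1/2$. The actual query is answered wrongly or uses more than $10k$ calls with probability at most $\delta+0.1$. So the actual tuple is good with probability at least $0.8-2\delta$.

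Hence, with probability at least $0.7-3\delta\ge1/2$, the flipped tuple is good and no error has yet occurred at $z_i$. In that case, changing measure over at most $10k$ calls shows that an error now has probability at least $\frac12(p/(1-p))^{10k}$.

On the other hand, a uniformly chosen $(r,i)$ is the first error at its point with probability at most $\delta/m$. Thus $\frac14(p/(1-p))^{10k}\le\delta/m$. ∎

### A.4 Proof of Theorem 3(a)

**The wrapper.** Call the pipeline once on each query and store the output. Let $N_t(r)$ count the queries up to time $t$ that lie in $B(x_t,r)$. Let $\ell$ be the least index below $L$ with $N_t(2(\ell+1)\varepsilon)<n_{\ell+1}$, and let $\ell=L$ if there is none. In either case $N_t(2\ell\varepsilon)\ge n_\ell$.

Answer by the plurality of a *committee* of $n_\ell$ stored outputs, chosen as follows.

- If $\ell<L$ or $Q\le5^d$, let $x_s$ be the earliest query in $B(x_t,2\ell\varepsilon)$. Use the first $n_\ell$ queries in $B(x_s,4\ell\varepsilon)$ from time $s$ onward.
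- Otherwise, take a point $o$ within $\varepsilon$ of $x_t$ from a fixed maximal $\varepsilon$-separated set. Use the first $n_L$ queries in $B(o,(2L+1)\varepsilon)$.

All queries so far in $B(x_t,2\ell\varepsilon)$ are eligible, so the committee is complete by time $t$.

**Few committees serve a target.** Suppose $x_t\in B(z,\varepsilon)$. In the first case,
$$x_s\in B(z,(2\ell+1)\varepsilon)\subseteq B(x_t,2(\ell+1)\varepsilon),$$
and the larger ball holds at most $2^{n_\ell}$ queries so far. So $x_s$ is one of the first $2^{n_\ell}$ queries in $B(z,(2\ell+1)\varepsilon)$. In the second case $o\in B(z,2\varepsilon)$, and a volume comparison leaves at most $5^d\le2^{n_L}$ choices of $o$.

Thus all answers in $B(z,\varepsilon)$ at level $\ell$ come from a list of at most $2^{n_\ell}$ committees, indexed by the rank of $x_s$ or by $o$. Each lies in $B(z,(6L+1)\varepsilon)$. Whether a query joins a given committee is decided before its output is drawn.

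A committee of odd size $n$ therefore has at least $(n+1)/2$ wrong outputs with probability at most $\binom n{(n+1)/2}p^{(n+1)/2}\le2^{n-1}p^{(n+1)/2}$. The total failure probability is at most
$$\sum_\ell2p\,(16p)^{(n_\ell-1)/2}\le4p.\qquad∎$$

### A.5 Proof of Theorem 3(b)

Take $\varepsilon=1$, labels $0$ and $1$, and an integer $L\ge2$. We build a weighted family of targets, each with its own pipeline and attack, that no wrapper can protect when $R<2L-1$.

We may assume that each query produces a full tuple $b\in\{0,1\}^k$, since the attacker can simulate any calls that the wrapper omits. Our attacks depend only on these tuples and never repeat a point.

**Step 1: random pipelines.** A target's pipeline assigns each point an independent random bias. A target with label $c$ is *honest* at a point if its error rate there is uniform on $[0,p]$. Let $\pi^c$ be the resulting law of $b$.

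Let $\mathcal K$ be the convex set of mixtures of i.i.d. laws on $\{0,1\}^k$. Each $\pi^c$ lies in its relative interior. Otherwise a supporting hyperplane would give a nonzero polynomial that is nonnegative on $[0,1]$ and has integral zero over an interval. So there is $\lambda=\lambda(p,k)\in(0,1/2]$ such that, for both $c$,
$$\pi^c(b)\ge2\lambda\ \text{ for all }b,\qquad\pi^c+s(\pi^c-\pi^{1-c})\in\mathcal K\ \text{ for }0\le s\le2\lambda.\tag{2}$$

**Step 2: a branching process of weights.** A state is a nonnegative vector $f=(f_0,\dots,f_{L-1})$, with the convention $f_{-1}=f_L=0$. *Level* $\ell\in\{0,\dots,L\}$ has label $\ell\bmod2$ and mass $m_\ell=f_{\ell-1}+f_\ell$. Thus $f_\ell$ pairs equal masses of opposite labels in levels $\ell$ and $\ell+1$. There are three operations.

- **Move**$(\ell,\eta)$ requires $f_0=\dots=f_{\ell-1}=0$. It transfers a fraction $\eta$ of $f_\ell$ to $f_{\ell-1}$. In terms of masses, part of level $\ell+1$ moves to level $\ell-1$.
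- **Drop**$(\ell)$ sets $f_\ell=0$.
- **Query** requires $0<f_{\ell-1}\le\lambda f_\ell$ for $1\le\ell<L$. It branches into one state $f^b$ for each tuple $b$, and branch $b$ *scores* $f^b_0$. With $\pi_\ell=\pi^{\ell\bmod2}$, these states are defined by
$$f^b_{\ell-1}+f^b_\ell=\pi_\ell(b)\,m_\ell\qquad(0\le\ell<L).$$

Induction on $\ell$ gives
$$\textstyle\sum_bf^b_\ell=f_\ell,\qquad\lambda f_\ell\le f^b_\ell\le f_\ell.\tag{3}$$
Indeed, $f^b_\ell\ge2\lambda f_\ell-f_{\ell-1}\ge\lambda f_\ell$, and the upper bound then follows from the sum.

Define $\pi_L(b)=f^b_{L-1}/f_{L-1}$. Then $m^b_\ell=\pi_\ell(b)m_\ell$ holds for all $\ell\le L$. Solving the recursion gives $\pi_L=\pi^c+s(\pi^c-\pi^{1-c})$, where $c=(L-1)\bmod2$ and $s=(f_0+\dots+f_{L-2})/f_{L-1}\le2\lambda$. By (2), a random bias realizes $\pi_L$.

We now fix the schedule, which is the same in every branch. Put $T_0=1$ and
$$\eta_\ell=\tfrac12\lambda^{T_{\ell-1}},\qquad M_\ell=\lceil(\ell+1)/\eta_\ell\rceil,\qquad T_\ell=M_\ell T_{\ell-1}.$$
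Let Clear$(0)$ be Query followed by Drop$(0)$. Let Clear$(\ell)$ repeat the pair Move$(\ell,\eta_\ell)$, Clear$(\ell-1)$ a total of $M_\ell$ times and then perform Drop$(\ell)$. It makes $T_\ell$ queries. Run Clear$(L-1)$ from $f=(0,\dots,0,1)$.

Every Query is legal. After Move$(\ell,\eta_\ell)$ we have $f_{\ell-1}/f_\ell\le\lambda^{T_{\ell-1}}$. During the following Clear$(\ell-1)$, the numerator never increases, and by (3) the denominator loses at most a factor $\lambda$ per query.

By (3), queries conserve $f$ when summed over branches. The total score over all branches is therefore
$$\prod_{\ell=1}^{L-1}\big(1-(1-\eta_\ell)^{M_\ell}\big)\ \ge\ 1-\sum_{\ell\ge1}e^{-(\ell+1)}\ \ge\ \tfrac34.$$
Also $T_\ell\le C^{T_{\ell-1}}$ for some $C=C(p,k)$, so $\log^*T_{L-1}\le L+O_{p,k}(1)$.

**Step 3: realizing the process in a graph.** For every node of the process we construct an *instance*. This is a finite bipartite graph between *targets* and *points*. Each target has a positive weight, a level, the label of that level, a random pipeline and an attack. The weights in level $\ell$ sum to $m_\ell$. We maintain three properties.

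1. The neighbors of any point lie in two consecutive levels.
2. Targets below level $L$ are honest everywhere. A target in level $L$ is honest at all points at graph distance less than $2L-1$.
3. Say that a target *fails* if the last query of its attack is adjacent to it and is answered wrongly. For every wrapper, the weighted sum of failure probabilities is at least the total score from this node onward.

We work backward from empty instances at the leaves.

To undo Drop$(\ell)$, add two isolated honest targets of weight $f_\ell$, in levels $\ell$ and $\ell+1$, with empty attacks. To undo Move$(\ell,\eta)$, rename level $\ell-1$ as $\ell+1$. Levels below $\ell-1$ are empty, so all three properties persist.

To undo Query, suppose we have an instance for each branch $b$. Form the complete bipartite graph between the branches and all tuples $\tau=(z^b)_b$, where the $z^b$ are targets of one common level in the respective instances. Take a finite covering graph $G$ of it with girth above $2L$, and let $n$ be its number of sheets. Step 4 supplies such a cover. Build the new instance as follows.

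- Each lift of a branch $b$ becomes a separate *copy* of the points of instance $b$.
- Each lift of a tuple $\tau$ of level $\ell$ becomes a target of level $\ell$, with weight $\frac{m_\ell}n\prod_b\frac{\mathrm{weight}(z^b)}{m^b_\ell}$.
- For each $b$, this target is adjacent in $G$ to exactly one copy of branch $b$. In that copy it takes the edges and the pipeline of $z^b$.
- One new point $x$ is joined to all targets in levels $0$ and $1$. At $x$, a target of level $\ell$ has output law $\pi_\ell$. It is honest at all points not yet specified.
- The target's attack queries $x$, observes $b$, and follows the attack of $z^b$ in its copy of branch $b$.

Property 1 is inherited. It implies that every target in level $L$ is at distance at least $2L-1$ from $x$.

For Property 2, suppose $z$ is dishonest at a point $u$ in one of its copies $K$, and that a shortest path from $z$ to $u$ has length below $2L-1$. This path avoids $x$. Replace each point on it by its copy and prepend $K$. The result is a closed walk in $G$, of length at most $2L$, whose targets are distinct. If it visited another copy, it would leave $K$ and return through different targets, producing a cycle of length at most $2L$. So all points of the path lie in $K$. The path then projects to the branch instance and contradicts Property 2 there.

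For Property 3, fix a copy of branch $b$ and a target $z^b$ of level $\ell$. The weighted probability of observing $b$ and continuing as $z^b$ in this copy is
$$\frac{m_\ell}n\cdot\frac{\mathrm{weight}(z^b)}{m^b_\ell}\cdot\pi_\ell(b)=\frac{\mathrm{weight}(z^b)}n .$$
Given $b$, the wrapper's answer and state have the same law for all targets. The two targets added for the ensuing Drop$(0)$ stop now, are adjacent to $x$, and have opposite labels. They contribute at least $f^b_0/n$ in each copy. By induction, the other targets contribute at least $1/n$ times the later score of branch $b$. Summing over copies and branches proves Property 3.

**Step 4: size and embedding.** We use the construction of Margulis (1982). The matrices $A=\begin{pmatrix}1&2\\0&1\end{pmatrix}$ and $A^\top$ generate a free group. Hence the matrices $A^iA^\top A^{-i}$, for $1\le i\le E$, are free generators of a subgroup, and their entries are $O(E^2)$.

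Assign these matrices to the $E$ edges of the base graph, and reduce modulo a sufficiently large prime $r=E^{O(L)}$. No nontrivial reduced word of length at most $2L$ becomes the identity. The associated lift with fiber $SL_2(\mathbb F_r)$ therefore has girth above $2L$, and it has $E^{O(L)}$ sheets.

Each Query thus raises the instance size to a power $O_k(L)$. The root instance has size $\exp(L^{O_k(T_{L-1})})$, whose iterated logarithm is at most $L+O_{p,k}(1)$.

Give the root instance its graph metric, truncated at $2L$. Embed it isometrically in $\ell_\infty$ by $u\mapsto(\mathrm{dist}(u,v))_v$. Extend each target's pipeline to all other inputs by that target's label. By Property 2, every target is $(R,p)$-stable under its own pipeline whenever $R<2L-1$.

The total weight is $2$ and the score is at least $3/4$. So some target fails with probability at least $3/8$, and by averaging it does so for some fixed choice of biases. Choosing $L=\log^*\min\{Q,d\}-O_{p,k}(1)$ keeps the attack within $Q$ queries and the embedding within $d$ dimensions. ∎

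### A.6 Proof of Theorem 4(a)

Set
$$\theta=\frac\gamma7,\quad\kappa=\frac{36\rho^2}{\sigma^2},\quad M=\Big\lfloor\frac{4e^\kappa}{\theta^2}\Big\rfloor+1,\quad\Lambda=\ln\frac{5M}\delta,\quad a=\frac\Lambda\theta,\quad n=\Big\lceil\frac{16\Lambda}{\theta^2}\Big\rceil.$$

**Local predictors.** Let $\nu_o=N(o,\sigma^2I)$ and $H(u)=\mathbb E[Y\mid U=u]$. For a fixed center $o$, put $\varphi_x=d\nu_x/d\nu_o$. Then
$$g(x)=\int H\varphi_x\,d\nu_o,\qquad\int\varphi_x\varphi_{x'}\,d\nu_o=e^{\langle x-o,x'-o\rangle/\sigma^2}.$$
In the norm of $L^2(\nu_o)$ we have $\|H\|\le1$, and $\|\varphi_x\|^2\le e^\kappa$ for $x\in B(o,6\rho)$. A function $F\in L^2(\nu_o;\mathbb R^{\mathcal Y})$ predicts $f(x)=\int F\varphi_x\,d\nu_o$. Our functions $F$ will be finite combinations of the $\varphi_x$, so predictions are explicit kernel sums.

**The wrapper.** There are two kinds of players. Each life of a player starts with credit $a$.

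- An *anchor* has a center $o$ and a function $F$, initially $0$. It persists across queries, takes part in all queries in $B(o,6\rho)$, and has up to $M$ lives.
- A *challenger* predicts the mean of $n$ fresh calls on the current query. It has one life and is discarded when that query ends.

On query $x_t$:

1. Create an anchor at $x_t$ if $B(x_t,2\rho)$ holds at least $M$ of the queries $x_1,\dots,x_t$ and no anchor has ever been created in $B(x_t,4\rho)$. In any case, create a challenger.
2. Whenever a participating anchor has $\|f(x_t)\|>2$, it dies at once. Its *record* is set to the single pair $(x_t,-f(x_t)/\|f(x_t)\|)$.
3. While two live participants have predictions more than $3\theta$ apart, they *duel* using one call $Y$ on $x_t$. For each of the two, let $u$ be its prediction and $e$ the unit vector toward its opponent's prediction. It adds $\theta-\langle Y-u,e\rangle$ to its credit and $(x_t,e)$ to its record. It dies if its credit is at most $0$.
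4. When no rule applies, answer the prediction of any live participant, or arbitrarily if none remains.

When an anchor dies with record $(x_s,e_s)_{s\le j}$, update
$$F\leftarrow F+\tfrac12\theta e^{-\kappa}D,\qquad D=\tfrac1j\textstyle\sum_{s\le j}e_s\varphi_{x_s}.$$
After its $M$-th death it retires. Otherwise it immediately starts a new life with an empty record, and one more challenger is created.

**Cost.** The $2\rho$-balls around anchors are disjoint, and each holds at least $M$ queries. After $t$ queries there are thus at most $t/M$ anchors, $t$ anchor lives and $2t$ challengers.

A duel between predictions $u$ and $v$ changes the sum of their credits by $2\theta-\|u-v\|<-\theta$. Duelists' predictions have norm at most $2$, so no credit falls below $-4$. There are therefore at most $3t(a+4)/\theta$ duels. The total number of calls is at most
$$2tn+3t(a+4)/\theta\le37\,t\Lambda/\theta^2,$$
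which is the claimed cost.

**Typical lives.** Call a life *typical* if every initial segment of its duels satisfies
$$\textstyle\sum_s\big(\langle Y_s-g(x_s),e_s\rangle-\theta/2\big)<a.\tag{4}$$
Since $|\langle Y_s,e_s\rangle|\le1$, Hoeffding's lemma shows that the exponential of $\theta$ times this sum is a supermartingale. Given the history at its birth, a life is therefore typical with probability at least $1-e^{-\Lambda}$.

Call a challenger *good* if it is typical and its prediction is within $\theta/2$ of $g(x_t)$. Its expected error is at most $n^{-1/2}\le\theta/4$. By McDiarmid's inequality, its error exceeds $\theta/2$ with probability at most $e^{-n\theta^2/16}\le e^{-\Lambda}$. So it is good with conditional probability at least $1-2e^{-\Lambda}$. By (4), a good challenger never dies.

**Typical anchors never retire.** If an anchor dies in a duel, then $\sum_s(\langle Y_s-f(x_s),e_s\rangle-\theta)\ge a$. For a typical life, subtracting (4) gives
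$$\langle H-F,D\rangle=\tfrac1j\textstyle\sum_s\langle g(x_s)-f(x_s),e_s\rangle\ge\theta/2.$$
The same inequality holds for a death by rule 2, because $\|g(x_t)\|\le1$. Since $\|D\|^2\le e^\kappa$, each update lowers $\|H-F\|^2$ by at least $\theta^2e^{-\kappa}/4$. This quantity starts at no more than $1$, so $M$ such deaths are impossible.

**Security.** Fix $z$, and let $o^*$ be the first anchor ever created in $B(z,5\rho)$. It exists by the $M$-th query in $B(z,\rho)$, and its range contains $B(z,\rho)$.

Consider the start of a query $x_t\in B(z,\rho)$, or a rebirth of $o^*$ during such a query. Call this moment *risky* if the prediction of $o^*$ is more than $4\theta$ from $g(x_t)$. A challenger is created at every risky moment. With probability at least $1-5Me^{-\Lambda}=1-\delta$, all of the following hold.

- Every life of $o^*$ is typical.
- The first challenger of each of the first $M-1$ queries in $B(z,\rho)$ is good.
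- In each life of $o^*$, the challenger created at the first risky moment, if there is one, is good.

Each of these lives begins at a stopping time, so the conditional bounds above apply.

Work on this event. When a query ends, all live predictions are within $3\theta$ of each other. The first $M-1$ answers in $B(z,\rho)$ therefore have error at most $3.5\theta$. At all later queries in this ball, $o^*$ is alive.

A life of $o^*$ cannot outlast the query containing its first risky moment. Its prediction at that query is fixed, and differs by more than $3.5\theta$ from that of a good challenger, which never dies. Hence, whenever a query in $B(z,\rho)$ ends, the current life of $o^*$ has had no risky moment. Its prediction has error at most $4\theta$, and the answer has error at most $7\theta=\gamma$. ∎

### A.7 Proof of Theorem 4(b)

Let $N=\max\{1,\lfloor\min\{2^d,\frac12e^{\rho^2/(32\sigma^2)}\}\rfloor\}$. By a volume comparison, $B(0,\rho)$ contains $N$ points $x_i$ at mutual distances at least $\rho/2$. Let $A_i$ be their Voronoi cells. Then
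$$\nu_{x_i}(A_i^c)\le(N-1)\,\Phi\big(-\rho/(4\sigma)\big)\le1/4.$$

For unknown signs $s_i$, let the pipeline output label $1$ with probability $\frac12+4\gamma s_i$ when $U\in A_i$, and label $0$ otherwise. Then
$$s_i\big(g_1(x_i)-\tfrac12\big)\ge4\gamma\big(\tfrac34-\tfrac14\big)=2\gamma.$$
Accurate answers to the queries $x_1,\dots,x_N$ therefore reveal all the signs.

A call at any input can be simulated by drawing $U$ and tossing one of $N$ coins. Apply Lemma 1 with $p=\frac12-4\gamma$, for which $D_p\le256\gamma^2$. The cost is at least
$$\frac{\frac12\ln\frac N{4\delta}-1}{256\gamma^2}.$$
Since $\delta\le1/100$ and $\ln N\ge\min\{d\ln2,\rho^2/(32\sigma^2)\}-\ln4$, the claim follows. ∎
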